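# THE APPROXIMATION RATIO OF A RANDOMISED HIERARCHICAL CLUSTERING HEURISTIC FOR THE EUCLIDEAN TRAVELLING SALESPERSON PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse a randomised variant of the hierarchical clustering heuristic of Valkonen and Kärkkäinen for the Euclidean travelling salesperson problem (TSP). In this variant the cluster prototypes form a net at a random scale, and are slightly perturbed before the cities are assigned to them. In every fixed dimension, the expected tour length is within a constant factor of the optimum, and the worst-case factor tends to 2 as the permitted number of prototypes grows. No way of ordering the clusters achieves a worst-case factor below 2. With the original clustering criterion, minimised exactly for a fixed number $M\ge5$ of prototypes, the factor is unbounded.

**Mathematics Subject Classification.** 90C27, 90C59, 68W25, 28A75.

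**Keywords and phrases.** Euclidean TSP, hierarchical clustering, approximation ratio, beta numbers.

## 1. INTRODUCTION

A common way to attack a large instance of the Euclidean travelling salesperson problem is to divide the cities into a few clusters, fix the order of the clusters, and then treat each cluster in the same way. The methods of Karp [8], Litke [10] and Bentley [3] are variations on this theme, as is the pyramid model of human performance on the problem [6]. Karp bounded the additive error of his method, and showed that it is nearly optimal on uniformly random cities. Such a bound says little about instances whose optimal tour is short.

Valkonen and Kärkkäinen [15, Sect. 5.3] derived a heuristic of this kind from their continuous reformulations of the problem. Each cluster is represented by a bounded number of prototypes. These are placed along a short open path, whose ends are attracted to the prototypes of the preceding and following clusters. The recursion never revises a decision, and its branches are independent. In their experiments the tours stayed near 1.5 times the optimal length on instances of up to 33 810 cities, but no guarantee was proved. There is also reason to doubt that one exists, since a fixed relative loss at each level would accumulate. This is what happens to the spacefilling curve heuristic, whose ratio is of order $\log n$ [4, 12].

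Here we show that the losses need not accumulate, and determine their limiting size. We keep the recursion and the path problem of [15], but take as prototypes a net of the cluster at a random scale, and perturb them before assigning the cities. For $A\subset\mathbb R^m$ and every $\varepsilon>0$, the expected tour length is then at most
$$\Big(2+\varepsilon+\frac{c(m,\varepsilon)}{\log R}\Big)$$
times the length of a minimum spanning tree. Here $R\ge10$ is a parameter, and no subproblem has more than $(2R^2+1)^m$ prototypes. Neither the number of cities nor the depth of the recursion enters the bound.

The constant 2 is the price of visiting each cluster in one piece. We show that it cannot be improved even by the best tour with this property. This holds for every random hierarchy that rarely cuts small sets, including randomly shifted quadtrees. Thus, in the worst case and for large $R$, ordering the clusters greedily from the top is as good as ordering them optimally. Some change to the clustering criterion is also needed: exact minimisation of the criterion of [15], with a fixed number $M\ge5$ of prototypes, gives an unbounded ratio.

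As far as we know, this is the first sharp constant worst-case ratio for a top-down clustering heuristic. It is a result about this family of methods, and does not compete with the approximation scheme of Arora [1], which lets the tour re-enter cells and uses dynamic programming. Our constants are large, and we make no claim about the Weiszfeld iterates computed in [15].

The closest earlier guarantees come from the analyst's travelling salesman theorem of Jones [7] and Okikiolu [11], which is our main tool. Its proofs refine a curve from coarse to fine scales, and yield constant-factor algorithms; the version analysed in [13] has factor at most $300^{9/2}\log300$. Those algorithms need not keep clusters together. We also use the classical doubling of a spanning tree, see [14], and the idea from [1] of charging repairs to the probability of a random cut. Paying for a tree through the crossing points of a cut is an idea found in [9].

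Section 2 describes the heuristic and states the main theorem. Section 3 develops flatness estimates, from which the upper bounds follow in Section 4. The lower bounds are in Section 5, and Section 6 concludes. Appendix A collects some facts on spanning trees.

## 2. THE HEURISTIC

Let $A\subset\mathbb R^m$, $m\ge2$, consist of $n\ge2$ cities. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. For finite $X$, let $T(X)$ be the length of a minimum spanning tree, and $\operatorname{opt}(X)\ge T(X)$ that of a shortest tour.

Fix $R\ge10$. The following procedure orders a *cluster* $C\subset A$, given two *anchors* $u$ and $w$. A singleton is returned as it is. Otherwise:

1. Choose $x,y\in C$ with $|x-y|=D\triangleq\operatorname{diam}C$. Draw $U$ uniformly from $[1,2]$, and set $r\triangleq DR^{-U}$. Extend $\{x,y\}$ to a maximal set $N\subset C$ of *prototypes* with mutual distances at least $r$.
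2. Number the prototypes $p_1,\dots,p_s$ admissibly, in the sense of Definition 2.1. Set $p_0\triangleq u$, $p_{s+1}\triangleq w$, and
$$P(C)\triangleq\sum_{i=0}^s|p_i-p_{i+1}|.$$
3. Draw $\tilde p_i$ uniformly from $B(p_i,r/10)$, for $i=1,\dots,s$. Let the *child* $C_i$ consist of the cities of $C$ whose nearest perturbed prototype is $\tilde p_i$.
4. Order each $C_i$ recursively with the anchors $p_{i-1}$ and $p_{i+1}$, and concatenate the results.

We start with $C=A$ and $u=w=x$, and finally close the path. All draws are independent, and the remaining choices may be made by any fixed rule. We write $D_C,r_C,N_C$ when the cluster has to be indicated, and $D_i\triangleq\operatorname{diam}C_i$. Comparing volumes gives $s\le(2R^2+1)^m$.

**Definition 2.1.** The numbering is *admissible* if

(a) $P(C)\le|u-x|+2T(N)-D+|y-w|$, and likewise with $x$ and $y$ exchanged;

(b) moving one prototype to another place in the order cannot decrease $P(C)$ by more than $r$.

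To obtain (a), double the edges of a minimum spanning tree that are not on its path from $x$ to $y$, and take shortcuts. At most $(s+1)R^2$ improving moves then give (b). In particular, a numbering that minimises $P(C)$ is admissible.

The length $P(C)$ is the penalty $f^{\rm open}_{\rm TSP}$ of [15, (5.1)]. For $\lambda\in(0,1/2)$, the minimising numberings are exactly the solutions of the continuous problem
$$\min_{q_1,\dots,q_s\in\mathbb R^m}\ \sum_{a\in N}\min_j|a-q_j|+\lambda f^{\rm open}_{\rm TSP}(\bar q;u,w).$$
Indeed, each $a\in N$ can be added to the path $\bar q$ at a cost of at most $2\min_j|a-q_j|$; compare [15, Thm. 2.5]. Step 2 may thus be carried out by applying the first reformulation of [15] to the thinned cluster.

**Theorem 2.2.** *For all $m\ge2$ and $\varepsilon>0$ there is a constant $c(m,\varepsilon)$ such that, for every $R\ge10$ and every finite $A\subset\mathbb R^m$, the expected length of the tour is at most*
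$$\Big(2+\varepsilon+\frac{c(m,\varepsilon)}{\log R}\Big)T(A).$$

The proof is completed in Section 4. We first record the geometry of one step. By the triangle inequality,
$$p_i\in C_i\subset B(p_i,1.2r),\qquad |a-p_j|\ge0.3r\quad(a\in C_i,\ j\ne i).\tag{2.1}$$
Thus $D_i\le2.4r$, and both $D$ and $r$ decrease by a factor of at least $R/2.4>4$ in each generation.

Let $e_{ij}$ be the unit vector from $p_i$ towards $p_j$. Its angle with $\tilde p_j-\tilde p_i$ is at most $\arcsin(1/5)$. Also $(\tilde p_j-\tilde p_i)\cdot(b-a)\ge0$ for $a\in C_i$ and $b\in C_j$. Hence every unit vector $e$ with $|e-e_{ij}|\le1/10$ satisfies
$$e\cdot(b-a)\ge-\tfrac12|(b-a)^\perp|\qquad(a\in C_i,\ b\in C_j),\tag{2.2}$$
where $\perp$ denotes the component orthogonal to $e$.

Let $a^-(C)$ and $a^+(C)$ be the first and last cities of $C$ in the output, and write $a_i^\pm\triangleq a^\pm(C_i)$. We call the edges of the open output path *links*. Each link is *created* at a unique cluster, where it has the form $a_i^+a_{i+1}^-$. Its *junction error* is
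$$\iota\triangleq|a_i^+-a_{i+1}^-|+|p_i-p_{i+1}|-|a_i^+-p_{i+1}|-|p_i-a_{i+1}^-|\le2|a_i^+-p_i|.\tag{2.3}$$

Let $L(C)$ be the length of the path from $u$, through $C$ in output order, to $w$. The tour has length at most $L(A)$. Let $p\in C$ be the prototype that represented $C$ in its parent, with $p\triangleq x$ for $C=A$. Set
$$V(C)\triangleq|u-p|+|p-w|,\qquad \mu(C)\triangleq\min\big(|u-x|+D+|y-w|\big)-V(C),$$
where the minimum is over the two labellings of $x$ and $y$. Then $\mu(C)\le3D$ and $\mu(A)=2D_A$. Sums over $C$ will run over the non-singleton clusters.

**Lemma 2.3.** *We have*
$$L(A)=\sum_C\big(P(C)-V(C)\big)+\sum_{\rm links}\iota,\tag{2.4}$$
*and consequently*
$$L(A)\le2D_A+2\sum_C\big(T(N_C)-D_C\big)+\sum_{C\ne A}\mu(C)+\sum_{\rm links}\iota.\tag{2.5}$$

*Proof.* Expanding the definitions gives $L(C)=P(C)+\sum_i(L(C_i)-V(C_i))+\sum\iota$, the last sum being over the links created at $C$. Since $L=V$ for singletons and $V(A)=0$, this telescopes to (2.4). By Definition 2.1(a), $P(C)-V(C)\le2(T(N)-D)+\mu(C)$. $\square$

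We shall show that the first two terms of (2.5) add up to little more than $2T(A)$, and that the others are small. An error of $r$ per cluster would be too much, since it would be paid at every level. We need estimates that become negligible where the cities are nearly collinear.

## 3. FLATNESS ESTIMATES

### 3.1. Active cubes

For a dyadic cube $Q$ of side $\ell(Q)$, let $3Q$ be the closed concentric cube of three times the side. For bounded $E\subset\mathbb R^m$, set
$$\beta_E(Q)\triangleq\frac1{\ell(Q)}\inf_{\text{lines }\mathcal L}\ \sup_{z\in E\cap3Q}\operatorname{dist}(z,\mathcal L),$$
with the value zero if $E\cap3Q$ is empty.

**Theorem 3.1** (Jones [7], Okikiolu [11]; see [2, Thm. 3.4]). *Every connected set containing $E$ has length at least $c_m^{-1}\sum_Q\beta_E(Q)^2\ell(Q)$. Conversely, some connected set containing $E$ has length at most $c_m(\operatorname{diam}E+\sum_Q\beta_E(Q)^2\ell(Q))$.*

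Recall also that $T(X)$ is at most twice the length of any connected set containing $X$. Let $\Gamma$ be the union of the segments of a minimum spanning tree of $A$, and write $\beta\triangleq\beta_\Gamma$.

We fix an integer $K\ge100m$, used only in the analysis, and set $\Lambda\triangleq K^5$ and $\delta\triangleq K^{-6}$. The constants $c$, and those implied by $\lesssim$, may depend on $m$ and $K$, but not on $R$ or $A$. The constants in $O(\cdot)$ are absolute.

A cube $Q$ is *active* at $C$ if $\ell(Q)\le\Lambda r$, and either $3Q$ meets two children of $C$, or $\ell(Q)\ge r$ and $3Q$ meets $C$. The *weight* of the child $C_i$ is
$$W_i\triangleq\sum\{\beta(Q)^2\ell(Q)\mid Q\text{ is active at }C,\ 3Q\cap C_i\ne\emptyset\}.$$
Set $W(C)\triangleq\sum_iW_i$ and $\mathcal W\triangleq\sum_CW(C)$.

**Lemma 3.2.**

(i) *Given $C$, $r$ and $N$, a set $S\subset C$ of diameter at most $t$ meets two children with probability at most $c_mt/r$.*

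(ii) $\mathbb E\,\mathcal W\lesssim T(A)/\log R$.

*Proof.* (i) We may assume $t\le r$. Fix $a\in S$. If $a\in C_i$ and $S$ meets $C_j$, then $0\le|a-\tilde p_j|-|a-\tilde p_i|\le2t$. Moreover $p_i,p_j\in B(a,2.2r)$, which bounds the number of possible pairs in terms of $m$. Given $\tilde p_i$, the point $\tilde p_j$ has to lie in a spherical shell of width $2t$ and radius $O(r)$. The claim follows.

(ii) The triple of an active cube meets $\lesssim1$ children. By Theorem 3.1, it therefore suffices to show that a fixed cube $Q$, of side $t$, is active at $\lesssim1/\log R$ clusters in expectation.

Let $Y(r)\triangleq\min\{1,t/r\}$ for $r\ge t/\Lambda$, and $Y(r)\triangleq0$ otherwise. If $r<t/\Lambda$, then $Q$ is active neither at $C$ nor at its descendants. For larger $r$, part (i) shows that $Q$ is active at $C$ with probability at most $cY(r)$. It also shows that the expected number of children meeting $3Q$ is at most $1+cY(r)$.

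Put $q\triangleq R/2.4$ and $t_k\triangleq q^kt/\Lambda$. Let $X_k$ be the supremum of the expected number of activations of $Q$ in a recursion started from a cluster of diameter at most $t_k$. Let $y_k$ be the supremum of $\mathbb E\,Y(r)$ over $D\in(t_{k-1},t_k]$. Then $X_0=0$ and
$$1+X_k\le(1+cy_k)(1+X_{k-1}).$$
For such $D$, the scale $r$ has density at most $1/(r\log R)$, supported in $(t_{k-1}R^{-2},t_kR^{-1}]$. Since $R\le q^2$, these intervals overlap at most three times. Hence
$$\sum_ky_k\le\frac3{\log R}\int_0^\infty Y(r)\frac{dr}r=\frac{3(1+\log\Lambda)}{\log R},$$
and $X_k\le\exp(c\sum_jy_j)-1\lesssim1/\log R$. $\square$

From here until the proof of Theorem 2.2, all estimates hold for every outcome of the random draws.

### 3.2. Directions near a cut

**Lemma 3.3.** *Let $z\in C_i$ and $z'\in C_j$, where $i\ne j$ and $g\triangleq|z-z'|\le3Kr$. With $e\triangleq e_{ij}$, set*
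$$h(t)\triangleq\max\{\operatorname{dist}(a,z+\mathbb Re)\mid a\in A\cap B(z,t)\}.$$
*Then $\sum_th(t)^2/t\lesssim W_i$, whenever $t$ runs through numbers in $[g,\Lambda r/2]$ with successive ratios at least 2. Moreover,*
$$|z-z'|\le e\cdot(z'-z)+cW_i,\tag{3.1}$$
$$|a-z|\le|e\cdot(a-z)|+cW_i\qquad(a\in C_i,\ |a-z|\ge g).\tag{3.2}$$

*Proof.* As $h$ is nondecreasing, it suffices to sum over the dyadic $t\in[g,\Lambda r]$. Let $Q_t$ be the dyadic cube of side $t$ containing $z$, and $\beta_t\triangleq\beta(Q_t)$. Since $z'\in B(z,t)\subset3Q_t$, these cubes are active, and $\sum\beta_t^2t\le W_i$.

There is a line $\mathcal L_t$ through $z$ within distance $2\beta_tt$ of every point of $\Gamma\cap B(z,t)$. Being connected, $\Gamma$ contains a point at distance $t/(2\Lambda)$ from $z$. Hence the angle between $\mathcal L_t$ and $\mathcal L_{2t}$ is $\lesssim\beta_t+\beta_{2t}$. For the largest $t$, the ball contains $p_i$ and $p_j$, so the angle between $\mathcal L_t$ and $\mathbb Re$ is $\lesssim\beta_t$. Thus $h(t)/t\lesssim\sum_{t'\ge t}\beta_{t'}$, and the Cauchy–Schwarz inequality gives
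$$\sum_t\frac{h(t)^2}t\lesssim\sum_t\sum_{t'\ge t}\Big(\frac t{t'}\Big)^{1/2}\beta_{t'}^2t'\lesssim W_i.$$

Every $v\ne0$ satisfies $|v|-|e\cdot v|\le|v^\perp|^2/|v|$. This gives (3.2), and also (3.1) if $v\triangleq z'-z$ has $e\cdot v\ge0$. Otherwise (2.2) gives $g^2\le\frac54|v^\perp|^2$, so that $g-e\cdot v\le2g\le3h(g)^2/g$. $\square$

By symmetry, (3.1) holds with $W_j$ as well. In particular,
$$\Big|\frac{z'-z}{|z'-z|}-e_{ij}\Big|^2\le\frac{c\min\{W_i,W_j\}}r\qquad\text{if }0.3r\le|z-z'|\le3Kr.\tag{3.3}$$
The cube containing $p_i$ with side in $(\Lambda r/2,\Lambda r]$ is always active. Therefore $A\cap B(p_i,\Lambda r/2)$ lies within distance $\eta_ir$ of a line through $p_i$, where $\eta_i^2r\lesssim W_i$. We call this the *axis* of $C_i$.

The child $C_i$ is *flat* if $W_i\le\gamma r$. Here $\gamma=\gamma(m,K)>0$ is so small that flatness implies $\eta_i\le\delta$, and makes the right side of (3.3) at most $\delta^2$. For a child that is not flat, $r\lesssim W_i$.

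Suppose that two children $C_j$ and $C_k$ lie within $\delta r$ of a line. Let $\xi$ be the coordinate along that line, with $\xi(p_j)<\xi(p_k)$. Then $\xi(p_k)-\xi(p_j)\ge0.9r$. By (2.2) and (2.1), for $a\in C_j$ and $b\in C_k$,
$$\xi(b)-\xi(a)\ge-\delta r,\qquad\text{and}\qquad\xi(b)-\xi(a)\ge r/4\ \text{ if }a=p_j\text{ or }b=p_k.\tag{3.4}$$

### 3.3. The ends of a cluster

An anchor may have been inherited through many generations, so we need to relate it to the present scale. Suppose a link enters the cluster $F$, that is, ends at $a^-(F)$. It was created at an ancestor, of scale $\hat r$, between two consecutive children. The second of these, $\hat F$, contains $F$. The prototype of the first is the anchor $u$ of $F$.

Let $e^-(F)$ be the unit vector from $u$ towards the prototype of $\hat F$, and let $\hat W$ be the weight of $\hat F$. Let $h$ be the function in Lemma 3.3 for this link, with $z=a^-(F)$. For a link leaving $F$ we make the symmetric definitions, with $e^+(F)$ again pointing in the direction of travel.

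**Definition 3.4.** Let $F$ be a non-singleton cluster and $\tau\in\{D_F,r_F\}$. An end of $F$ is *$\tau$-good* if the link at that end exists and has length at most $K\tau$, the cluster $\hat F$ is flat, and $h(K^4\tau)\le\delta\tau$.

Since $\tau\le2.4\hat r$, a link of length at most $K\tau$ is covered by Lemma 3.3. If the front end of $F$ is $\tau$-good, then (3.3) and (2.2), respectively, give
$$\Big|\frac{a-u}{|a-u|}-e^-\Big|^2\le\frac{c\hat W}{\hat r}\le\delta^2\qquad(a\in F),\tag{3.5}$$
$$e^-\cdot(a-a^-)\ge-(K+1)\tau\qquad\big(a\in F\cap B(a^-,K^4\tau)\big).\tag{3.6}$$
For (3.6), apply (2.2) to $a$ and the outer endpoint of the link. Symmetric statements hold at the rear end.

We call a quantity *affordable* if it is at most
$$O\big(L(A)/K+r_A\big)+c\,\mathcal W.$$
Note that the constant in the first term does not depend on $K$.

**Lemma 3.5.**

(i) *Omit the case $F=A$, $\tau=D_A$. The sum of $\tau$, over all $F$, all $\tau\in\{D_F,r_F\}$, and all ends of $F$ that are not $\tau$-good, is affordable.*

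(ii) *The sum of $h(K^4D_F)^2/D_F+\hat WD_F/\hat r$, over all $F$ and all $D_F$-good ends, is $\lesssim\mathcal W$.*

*Proof.* The clusters entered by a given link, of length $J$, form a chain starting from $\hat F$. Along it, $D_F$ and $r_F$ decrease by a factor of at least 4 at each step. The values $\tau<J/K$ therefore add up to $O(J/K)$. All the values add up to $O(\hat r)$, which is $\lesssim\hat W$ if $\hat F$ is not flat.

Over the values $\tau\ge J/K$, Lemma 3.3 gives $\sum h(K^4\tau)^2/\tau\lesssim\hat W$. Hence those with $h(K^4\tau)>\delta\tau$ add up to $\lesssim\hat W$.

The same holds for the clusters left by the link. Each child starts at most two chains, and the links have total length at most $L(A)$. Finally, the ends without a link form two chains, which contribute $O(r_A)$ to (i). Both claims follow. $\square$

## 4. UPPER BOUNDS

### 4.1. Spanning trees

Let $n_C$ be the number of links created at $C$ that are longer than $Kr$. Let $\chi_C\triangleq0$ if the front end of $C$ is $r$-good, and $\chi_C\triangleq1$ otherwise.

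**Lemma 4.1.** *For every non-singleton cluster,*
$$T(N)+\sum_i\big(T(C_i)-D_i\big)\le T(C)+O(r)(n_C+\chi_C)+cW(C).$$

*Proof.* Order the pairs of cities of $C$ by length, breaking ties arbitrarily, and let $G$ be the corresponding minimum spanning tree. Call its edges *short* if their length is at most $Kr$, and *long* otherwise. By Lemma A.1(iii), applied to the output path through $C$, there are at most $n_C$ long edges.

Let $H$ be the simple graph on the children in which two are adjacent if a short edge joins them. Its degrees are $\lesssim1$.

*Step 1: one edge for each adjacent pair.* Let $C_i$ and $C_j$ be adjacent, and write $e\triangleq e_{ij}$ and $W\triangleq W_i+W_j$. Let $zz'$ be the first pair in our order with $z\in C_i$ and $z'\in C_j$, and let $g\triangleq|z-z'|$. We claim that the short edges between the two children can be replaced by $zz'$ and edges inside the children, preserving connectedness, at an extra cost $\lesssim W$.

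Consider a short edge $ab\ne zz'$ with $a\in C_i$ and $b\in C_j$. It is not the last edge, in our order, of the cycle $a,z,z',b$. By symmetry we may thus assume $|a-z|\ge|a-b|\ge g$. Applying (3.1) to $a$ and $z'$ gives
$$e\cdot(z'-a)\ge g-cW\ge e\cdot(z'-z)-cW,$$
so that $e\cdot(z-a)\ge-cW$. Now (3.2), together with (3.1) for $z$ and $b$, yields
$$|a-z|+|z-b|\le e\cdot(b-a)+cW\le|a-b|+cW.$$
It follows that $g\le|z-b|\lesssim W$.

So if any such edge exists, adding $zz'$ costs $\lesssim W$. Each such edge has an endpoint within $cW$ of $z$, and can be replaced by $az$ and $z'b$ at an extra cost $\lesssim W$. We do this for the edges of length at least $W$. By Lemma A.1(ii), there are $\lesssim1$ of them.

Let $Z$ be the set of midpoints of the remaining such edges. Then $\operatorname{diam}Z\lesssim W$ and $\operatorname{diam}Z\le2.4r$. The cubes with $\ell(Q)\ge\operatorname{diam}Z$ contribute $\lesssim\operatorname{diam}Z$ to $\sum\beta_Z(Q)^2\ell(Q)$.

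If a smaller cube has $\beta_Z(Q)>0$, then $3Q$ contains at least two midpoints. By Lemma A.1(i), all the edges in question with midpoint in $3Q$ have length at most $12\sqrt m\,\ell(Q)$. Their endpoints lie in $3Q'$, where $Q'$ is the smallest dyadic ancestor of $Q$ with $\ell(Q')\ge7\sqrt m\,\ell(Q)$. Hence $Q'$ is active, $3Q'$ meets $C_i$, and $\beta_Z(Q)\lesssim\beta(Q')$. Each $Q'$ arises from $\lesssim1$ cubes, so Theorem 3.1 gives $T(Z)\lesssim W$.

By Lemma A.1(i) again, the total length of these edges is at most $8T(Z)$, unless there is only one, which is shorter than $W$. Their endpoints therefore lie, with $z$ and $z'$, in a connected set of length $\lesssim W$. We replace the edges by a minimum spanning tree on $z$ and the endpoints in $C_i$, and another on $z'$ and the endpoints in $C_j$. This proves the claim. Treating all adjacent pairs costs $\lesssim W(C)$.

*Step 2: a flat child has at most one neighbour on each side.* Let $\xi$ be the coordinate along the axis of a flat child $C_i$. Suppose it has neighbours $C_j$ and $C_k$ with $\xi(p_i)<\xi(p_j)<\xi(p_k)$. Let $ab$ be an edge of $G$ from $C_i$ to $C_k$. By (3.4), $\xi(a)+r/4\le\xi(p_j)\le\xi(b)-r/4$. Then both $|a-p_j|$ and $|p_j-b|$ are smaller than $|a-b|$, which is impossible in a minimum spanning tree.

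*Step 3: removing cycles.* After Step 1, the edges between children are those of $H$ and the long edges. Choose among them a spanning tree $S$ on the children. The number of edges left over is
$$\rho\le1+n_C+\tfrac12\sum_i(\deg_HC_i-2).$$
We claim that $r\rho\le O(r)(n_C+\chi_C)+cW(C)$. By Step 2, this is clear unless $n_C=\chi_C=0$ and all children are flat. In that case it suffices to find a child of degree at most one, since then $\rho=0$.

Write $e\triangleq e^-(C)$ and $a^-\triangleq a^-(C)$. Among the prototypes in $B(a^-,2Kr)$, let $p_i$ minimise $e\cdot p_i$. Comparison with $p_1$ shows that $e\cdot(p_i-a^-)\le1.2r$. Suppose $C_i$ had two neighbours. They would lie on opposite sides of it, and within $\delta r$ of $a^-+\mathbb Re$. One of them, $C_j$, would have $e\cdot p_j<e\cdot p_i$. By (3.6), $p_j\in B(a^-,2Kr)$, contrary to the choice of $p_i$. This proves the claim.

Delete the $\rho$ edges left over. At most $\rho$ edges inside children, each of length at most $2.4r$, restore connectedness. The edges of $S$ are now bridges, so each child induces a connected subgraph. Thus
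$$\sum_iT(C_i)+\sum_{ab\in S}|a-b|\le T(C)+O(r)(n_C+\chi_C)+cW(C).\tag{4.1}$$

*Step 4: passing to the prototypes.* For an edge $ab\in S$ from $C_i$ to $C_j$,
$$|p_i-p_j|\le|a-b|+e_{ij}\cdot(a-p_i)+e_{ji}\cdot(b-p_j).$$
We sum over $S$, and collect the inner products by child. The long edges contribute $O(r)n_C$. The other edges contribute $\lesssim r\lesssim W_i$ at a child that is not flat, and at most $D_i$ at a flat child where there is at most one of them.

Suppose a flat child has two, with endpoints $a,a'\in C_i$. By Step 2 the corresponding unit vectors make angles of at most $\arcsin\eta_i$ with $d$ and $-d$, where $d$ is a direction of the axis. As $a$ and $a'$ are within $\eta_ir$ of the axis, the contribution is at most
$$d\cdot(a-p_i)-d\cdot(a'-p_i)+5\eta_i^2r\le D_i+cW_i.$$
Hence $T(N)\le\sum_{ab\in S}|a-b|+\sum_iD_i+O(r)n_C+cW(C)$. Combining this with (4.1) completes the proof. $\square$

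### 4.2. Turns

Call a cluster $F$ a *turn* if it has links at both ends and $e^-(F)\cdot e^+(F)<0$. A turn can have $\mu(F)$ comparable to $D_F$ even for collinear cities, so turns have to be counted separately.

**Lemma 4.2.** *The sum $\Theta\triangleq\sum_Cr_C\,\#\{i\mid C_i\text{ is a turn}\}$ is affordable.*

*Proof.* Fix $C$. For $1\le j<s$, let link $j$ be the one from $C_j$ to $C_{j+1}$, and call it *bad* if it is longer than $Kr$. Let links $0$ and $s$ stand for the two ends of $C$, and call them bad if the end is not $r$-good. By Lemma 3.5(i), a charge of $O(r)$ to each bad link is affordable. So is a charge of $r$ to each child that is not flat.

It remains to consider flat turns $C_i$ for which links $i-1$ and $i$ are not bad. The *window* of such a turn is the largest index interval $[j_0,j_1]\subset[1,s]\cap[i-K^2,i+K^2]$ containing $i$ for which none of the links $j_0-1,\dots,j_1$ is bad. The children with indices from $j_0-1$ to $j_1+1$ lie in $B(p_i,2K^3r)$, and hence within $\delta r$ of the axis of $C_i$. Let $d$ be the direction of the axis, $\xi(a)\triangleq d\cdot(a-p_i)$, and $\xi_j\triangleq\xi(p_j)$.

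The anchors need a convention. If $j_0=1$, then $p_1$ and $p_2$ also lie within $\delta r$ of a line of direction $e^-(C)$. Thus $|e^-(C)-\sigma d|\le5\delta$ for a sign $\sigma$. We set $\xi_0\triangleq-\sigma\Lambda r$. By (3.5), for any two of the prototypes under consideration,
$$\Big|\big(|p_j-u|-|p_k-u|\big)-\big(|\xi_j-\xi_0|-|\xi_k-\xi_0|\big)\Big|\le24\delta K^3r.$$
If $j_1=s$, we define $\xi_{s+1}=\pm\Lambda r$ in the same way.

With these conventions, moving one prototype within the window changes $P(C)$ and $\sum_{j=j_0-1}^{j_1}|\xi_{j+1}-\xi_j|$ by amounts that differ by less than $r/10$. Moreover, a child $C_j$ in the window is a turn exactly when $\xi_j$ is a local extremum of the sequence $\xi_{j_0-1},\dots,\xi_{j_1+1}$.

Every such extremum is global. Otherwise, removing $\xi_j$ saves at least $1.8r$, and it can be reinserted at no cost on an edge that passes over it. This contradicts Definition 2.1(b). In particular, a window contains at most two turns. We orient $d$ so that $\xi_i=0$ is the maximum, and distinguish three cases.

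*The window is stopped by a bad link.* We charge $r$ to that link. Of the turns charged to it from one side, the farthest has all the others in its window. So each bad link is charged at most four times.

*The window is $[1,s]$.* Then $\xi_0=\xi_{s+1}=-\Lambda r$. It follows that $C$ is itself a turn, and that $C_i$ is its only child that is a turn. Since $r_C$ is at most a quarter of the scale of the parent of $C$, these cases contribute at most $\Theta/4$ in total.

*Neither case applies.* Then on at least one side the window extends for $K^2$ indices, and so contains a prototype with $\xi\le-0.9K^2r$. On the other side, either the same holds, or the window reaches an $r$-good end of $C$. In the latter case (3.6), or its mirror image, shows that the city at that end has $\xi\le-0.9K^2r+(K+2)r$.

Consequently the output path through $C_{j_0},\dots,C_{j_1}$ covers the interval $[-0.8K^2r,0]$ in projection both before and after it visits $p_i$. Consider the points of this interval that are covered both times by edges inside children. They lie in the projected convex hull of $C_i$, or in those of two different children. By (3.4), their measure is at most $2.4r+(2K^2+1)^2\delta r\le4r$.

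The links created at $C$ inside the window thus have total length at least $K^2r/2$. As in the first case, a link lies in at most four windows. These cases therefore contribute at most $8L(A)/K^2$.

We have shown that $3\Theta/4$ is affordable. $\square$

**Lemma 4.3.** *The sums $\sum_{F\ne A}\mu(F)$ and $\sum_{\rm links}\iota$ are affordable.*

*Proof.* We have $\mu(F)\le3D_F$. Hence Lemma 4.2 takes care of the turns, and Lemma 3.5(i) of the clusters with an end that is not $D_F$-good.

For any other $F$, let $h_\pm\le\delta D$ be the values of $h(K^4D)$ at its two ends. The set $F$ lies within $h_\pm$ of a line of direction $e^\pm$, and $e^-\cdot e^+\ge0$. We can therefore label $x$ and $y$ so that $d\triangleq(y-x)/D$ satisfies $|d-e^\pm|\le3h_\pm/D$ for both signs.

Let $v\triangleq(x-u)/|x-u|$. By (3.5), $|v-d|^2\lesssim h_-^2/D^2+\hat W/\hat r$. The component of $x-p$ orthogonal to $d$ has length at most $5h_-$, and $(v-d)\cdot d=-|v-d|^2/2$. Thus
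$$|u-x|-|u-p|\le v\cdot(x-p)\le d\cdot(x-p)+c\big(h_-^2/D+\hat WD/\hat r\big).$$
Likewise $|y-w|-|p-w|$ is at most $d\cdot(p-y)$ plus the corresponding error at the rear end. Since $d\cdot(x-p)+D+d\cdot(p-y)=0$, the two errors bound $\mu(F)$. Lemma 3.5(ii) now applies.

Next consider a link $a_i^+a_{i+1}^-$ of length $J$. If $J>Kr$, then $\iota\le3J/K$ by (2.3). Otherwise, estimate the two negative terms of (2.3) by projecting on $e\triangleq e_{i,i+1}$. With (3.1), this gives
$$\iota\le J-e\cdot(a_{i+1}^--a_i^+)\lesssim W_i.\qquad\square$$

*Proof of Theorem 2.2.* Subtract $D_C$ from both sides in Lemma 4.1, and sum over $C$. The terms $T(C)-D_C$ telescope. We have $\sum r_Cn_C\le L(A)/K$, and $\sum r_C\chi_C$ is affordable by Lemma 3.5(i). Hence $\sum_C(T(N_C)-D_C)$ exceeds $T(A)-D_A$ by at most an affordable amount. By (2.5) and Lemma 4.3,
$$L(A)\le2T(A)+c_0\big(L(A)/K+r_A\big)+c\,\mathcal W,$$
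where $c_0$ is absolute. Choose $K>c_0$ so large that $(1-c_0/K)^{-1}\le1+\varepsilon/2$. As $r_A\le T(A)/R$, the theorem follows from Lemma 3.2(ii). $\square$

### 4.3. Typical instances

When the subproblems are solved exactly, the heuristic also has an additive bound of Karp's type. The proof uses his patching argument [8].

**Proposition 4.4.** *Let $A$ lie in the unit square of $\mathbb R^2$, and let step 2 minimise $P(C)$. Then the expected tour length is at most $\operatorname{opt}(A)+O\big(1+\sqrt{n/\log R}\big)$.*

*Proof.* The children of $C$ almost surely have disjoint convex hulls. Enlarge these slightly, so that an optimal tour of $C$ crosses their boundaries transversally.

The part of the tour inside one hull becomes a connected Eulerian graph if we add the boundary, and a second copy of every other boundary arc between crossings. The same holds for the part outside all the hulls, if we make these additions at every hull. To the latter graph we attach each $p_i$ by a doubled segment. Letting the enlargements shrink, we obtain
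$$\operatorname{opt}(N)+\sum_i\operatorname{opt}(C_i)\le\operatorname{opt}(C)+O\Big(\sum_iD_i\Big).$$
Also $P(C)-V(C)\le\operatorname{opt}(N)+2D$. So (2.3) and (2.4) give $L(A)\le\operatorname{opt}(A)+O(\sum_CD_C)$.

Let $t_0\triangleq(n\log R)^{-1/2}$. There are fewer than $n$ non-singleton clusters, so those whose parent has scale below $t_0$ contribute $O(nt_0)$. Now let $t$ be dyadic. At a cluster with $t/2<r\le t$, each cube of side $t$ that contains a prototype is active, and contains $O(1)$ prototypes. By the proof of Lemma 3.2(ii) with $K=200$, such clusters have $O(t^{-2}/\log R)$ children in expectation. Each has diameter $O(t)$. Summing over $t\ge t_0$ completes the proof. $\square$

For independent uniform cities the expected optimum is of order $\sqrt n$. The ratio of the expected lengths is then $1+O((\log R)^{-1/2}+n^{-1/2})$.

## 5. LOWER BOUNDS

### 5.1. The price of keeping clusters together

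A *hierarchy* on $A$ is obtained by partitioning $A$ recursively into clusters, down to singletons. A tour *respects* it if the cities of each cluster are visited consecutively.

**Definition 5.1.** A rule assigning a random hierarchy to each instance is *regular* if there is a nondecreasing function $\varphi$, with $\varphi(t)\to0$ as $t\searrow0$, that has the following property. For all $S\subset A$ and $d>0$, the set $S$ lies in a cluster of diameter at most $d$ with probability at least $1-\varphi(\operatorname{diam}S/d)$.

Randomly shifted quadtrees are regular. So is our rule, with $\varphi(t)=2c_mR^2t$. To see this, sum the bound of Lemma 3.2(i) along the chain of clusters that contain $S$ and have diameter greater than $d$.

**Theorem 5.2.** *For every regular rule and every $\varepsilon>0$, there is a planar instance $A$ on which the shortest tour respecting the hierarchy has expected length at least $(2-\varepsilon)\operatorname{opt}(A)$.*

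*Proof.* Fix $k\ge1$, let $1/\theta$ be a large integer, and set
$$d_i\triangleq\theta^{4i+1},\qquad b_i\triangleq\theta d_i,\qquad w_i\triangleq\theta b_i,\qquad\sigma_i\triangleq\theta w_i.$$
Then $d_{i+1}=\theta\sigma_i$. Consider the $2^k$ horizontal segments over $[0,1]$ at the heights $\sum_{i<k}\epsilon_iw_i$, where $\epsilon_i\in\{0,1\}$. On each, place cities at the multiples of $d_k$. Traversing the segments in order of height, in alternating directions, shows that $\operatorname{opt}(A)\le2^k+4w_0$.

An *$i$-bundle* consists of the segments with given $\epsilon_0,\dots,\epsilon_{i-1}$. For $i<k$ it has height at most $2w_i$, and splits into two $(i+1)$-bundles at distance at least $w_i/2$. Let $\mathcal C_i$ be the partition of $A$ into the maximal clusters of diameter at most $d_i$. Each of its members lies in one $i$-bundle.

Divide each $i$-bundle into *blocks* of width $b_i$. Call a block *intact* if its cities belong to one member of $\mathcal C_i$. This has probability at least $1-\varphi(2\theta)$.

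Take any tour respecting the hierarchy. Let $\pi_i$ be the closed polygon obtained by keeping only the first and last cities of each member of $\mathcal C_i$. In passing from $\pi_i$ to $\pi_{i+1}$, the chord joining the first and last cities of $F\in\mathcal C_i$ is replaced by a path $\pi_F$. Every city of $F$ is within $d_{i+1}$ of a vertex of $\pi_F$ in the same $(i+1)$-bundle. Let $I_F$ be the horizontal projection of the chord.

Suppose that $F$ contains an intact block. Divide the base of the block into intervals $I$ of length $\sigma_i$. We claim that the length of $\pi_F$ in the open vertical strip over $I$ is at least
$$(2-18\theta)\sigma_i+|I\cap I_F|.\tag{5.1}$$
We may assume that this length is below $3\sigma_i<w_i/2$. Then no arc of $\pi_F$ within the strip visits both $(i+1)$-bundles. Every maximal arc in the strip reaches its boundary, because $\pi_F$ is not contained in the strip.

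The maximal arcs visiting one given $(i+1)$-bundle therefore cover, in projection, all of $I$ except an interval. By the spacing of the cities, that interval has length at most $3d_{i+1}$. So outside a set of measure $6d_{i+1}$, the vertical lines over $I$ are crossed at least twice. Almost every vertical line over $I_F$ is crossed an odd number of times, so there the lower bound is three. This proves (5.1).

Outside these strips, $\pi_F$ still covers $I_F$. The chord has length at most $|I_F|+2\theta b_i$. Hence $\pi_F$ is longer than the chord by at least $(2-20\theta)b_i$ for each intact block in $F$. There are $2^i/b_i$ blocks at level $i$. Summing over $i<k$, the shortest tour respecting the hierarchy has expected length at least
$$(2-20\theta)\big(1-\varphi(2\theta)\big)(2^k-1).$$
It remains to take $k$ large and $\theta$ small. $\square$

**Corollary 5.3.** *Fix $m\ge2$, and let $\varrho(R)$ be the supremum over all instances of the expected tour length of the heuristic divided by the optimum. Then $2\le\varrho(R)\le c(m)$ for all $R\ge10$, and $\varrho(R)\to2$ as $R\to\infty$. The same holds for the shortest tour respecting the hierarchy of the heuristic.*

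*Proof.* Combine Theorems 2.2 and 5.2. $\square$

### 5.2. The original clustering criterion

In [15] every city contributes to the clustering objective. With $M$ prototypes, and the penalty parameter $\#C/M$ of [15, Sect. 5.2], the objective divided by $\#C$ is
$$\frac1{\#C}\sum_{i=1}^M\sum_{a\in C}|p_i-a|-\frac1{2M}\sum_{i,j=1}^M|p_i-p_j|+\frac1M\,(\text{length of the path }\bar p).\tag{5.2}$$
The path is closed for $C=A$, and runs between the anchors otherwise. A dense group of cities can then dictate the cuts, regardless of the remaining cities.

**Theorem 5.4.** *Let $M\ge5$. Suppose that every cluster with more than $M$ cities is divided by assigning each city to its nearest prototype in a global minimiser of (5.2). Then for every $B$ there is a planar instance with $\operatorname{opt}(A)\le4$ on which every tour respecting the clusters has length at least $B$.*

*Proof.* Place $H$ equally spaced cities on $[0,1]\times\{0\}$. Add $M^k$ cities at height 1, above the midpoints of the $M^k$ equal subintervals of $[0,1]$. All cities lie on the boundary of the unit square, so $\operatorname{opt}(A)\le4$. We fix $k$ and let $H\to\infty$, passing to subsequences as needed.

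The functions (5.2) are bounded below by $M^{-1}\sum|p_i|-2M$. Suppose that the empirical distribution of a cluster converges to the uniform distribution on an interval $I$ of the horizontal axis, and that its anchors converge to points of that axis. Then its minimisers accumulate only at minimisers of the limiting objective $\Phi$.

These lie on the axis, by the averaging argument of [15, Lemma 3.2]. Indeed, write $p_i=(x_i,y_i)$, and let $\Phi_1$ be the restriction of $\Phi$ to the axis. Then
$$\Phi(\bar p)=\frac14\int_0^{2\pi}|\cos\vartheta|\,\Phi_1(\bar x+\bar y\tan\vartheta)\,d\vartheta\ge\min\Phi_1.$$
Equality forces $\bar y=0$, since the minimisers of $\Phi_1$ form a bounded set.

Let $x_{(1)}\le\dots\le x_{(M)}$ be the sorted positions. The second term of (5.2) equals $-M^{-1}\sum_i(2i-M-1)x_{(i)}$. Hence the first two terms of $\Phi_1$ separate. Their sum is minimal exactly when the prototypes are the midpoints of the $M$ equal parts of $I$.

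For $C=A$, the path has length at least $2(x_{(M)}-x_{(1)})$, with equality for a suitable order. The problem still separates, and its solution is
$$x_{(1)}=x_{(2)},\qquad x_{(M)}=x_{(M-1)},\qquad x_{(i)}=\frac{2i-1}{2M}\quad(1<i<M).$$
Since $M\ge5$, the point $x_{(3)}$ is distinct from the others and is not extreme. Its two neighbours on an optimal path thus lie on opposite sides of it. In the limit, its cluster consists of the cities in the vertical strip over $[2/M,3/M]$, and its anchors lie on opposite sides of this interval.

Whenever the anchors lie on opposite sides of $I$, the midpoints in monotone order also minimise the path length. They are then the only minimiser of $\Phi$. So the cluster splits, in the limit, into $M$ equal vertical strips, each again with anchors on opposite sides.

For large $H$, generation $k$ therefore contains $M^{k-1}$ disjoint clusters, each with a city at height 1 and a city at height 0. A tour respecting them has an edge of length at least 1 inside each. Choose $k$ with $M^{k-1}\ge B$. $\square$

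## 6. CONCLUSIONS

With prototypes taken from a net, and with randomised cuts, the anchored path problem of [15] carries enough information between levels to prevent the errors from accumulating. In the limit of large subproblems, the worst-case loss is exactly the loss incurred by visiting each cluster in one piece.

We do not know whether the randomisation can be dropped while keeping the limit 2, nor the true rate at which $\varrho(R)$ approaches it. It would also be useful to know whether the constant in Theorem 2.2 has to depend on the dimension.

## APPENDIX A: A LEMMA ON SPANNING TREES

The following facts are standard. We include short proofs.

**Lemma A.1.** *Let $G$ be a minimum spanning tree of a finite subset of $\mathbb R^m$.*

(i) *The distance between the midpoints of two distinct edges is at least a quarter of the length of the longer one.*

(ii) *For $\kappa\ge1$ and $t>0$, the number of edges of length at least $t$ with an endpoint in a given ball of radius $\kappa t$ is bounded in terms of $m$ and $\kappa$.*

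(iii) *No spanning tree has fewer edges longer than a given $t$ than $G$ has.*

*Proof.* Let $ab$ and $a'b'$ be distinct edges, with $v\triangleq b-a$, $v'\triangleq b'-a'$ and $|v|\ge|v'|$. After deleting $ab$, one of $aa'$ and $bb'$ reconnects the tree. Hence
$$\max\{|a-a'|,|b-b'|\}\ge|v|.\tag{A.1}$$

(i) Label the endpoints so that $v\cdot v'\ge0$. Both distances in (A.1) exceed the distance between the midpoints by at most $|v-v'|/2\le|v|/\sqrt2$.

(ii) The edges of length at most $5\kappa t$ are counted by (i) and a comparison of volumes. Orient each longer edge away from its endpoint in the ball. If two of them made an angle of at most $30^\circ$, we would have $|a-a'|\le2\kappa t<|v|$ and $|b-b'|\le2\kappa t+|v|-0.48|v'|<|v|$. This contradicts (A.1), so their number is bounded in terms of $m$.

(iii) Join all pairs of points at distance at most $t$, and let the resulting graph have $k$ components. Every spanning tree has at least $k-1$ edges longer than $t$, and by minimality $G$ has exactly that many. $\square$
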